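# Index Policies for Scheduling with Generalized-Mean Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker attends to at most one of $n$ tasks in each period and earns a generalized mean, with exponent $p$, of all their outputs. Index policies are known to be optimal for $p=0$ and $p=1$. For equally weighted tasks with outputs in $[1,K]$, I construct an index policy that loses $O(|p(p-1)|/n)$, with a constant depending only on $K$ and on a bound for $|p|$. In the worst case, no ranking chosen independently of the initial state improves on this order. For arbitrary bounded nonnegative outputs and $p>0$, an index that uses one number computed from the initial state earns a fraction of the optimum depending only on $p$. This fraction exceeds $0.31$ for $p\ge1$. For each $p<0$, the best guarantee of any fixed ranking is of order $1/\ln K$ as $K\to\infty$.

## 1 Introduction

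A plant manager can coach only one team at a time, but she is judged on what the whole plant produces. Teams are rarely perfect substitutes, and there is no particular reason for their outputs to multiply exactly. She therefore needs a scheduling rule that works for other degrees of substitutability as well.

Eliaz, Fershtman and Frug (2024), henceforth EFF, study a decision-maker (DM) whose payoff depends on attended and unattended tasks alike. They prove that an index policy is optimal when the payoff is the sum or the product of the tasks' outputs. The working-paper version of their article closes by asking about generalized means, which include these two cases. This paper extends their theorem to that class, with performance guarantees in place of exact optimality. There are three results.

*Bounded output ratios.* Let outputs lie in $[1,K]$ and let the exponent $p$ lie in a bounded interval. Theorem 1 gives an index, computed from each task's own data, whose loss is at most a constant times $|p(p-1)|$ times the largest weight in the mean. The constant does not depend on the number of tasks, their dynamics, or the discount factor. At $p=0$ and $p=1$ the loss is zero and the policy is that of EFF. With $n\ge6$ equally weighted tasks and a sufficiently patient DM, there is a matching lower bound. The worst-case cost of insisting on an index is thus of exact order $|p(p-1)|/n$.

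*Positive exponents.* Let outputs be bounded and nonnegative, with no restriction on their ratios. For $p>0$ other than $1$, no ranking secures a uniformly positive share of the optimum from all initial states. Theorem 2 shows that one benchmark number, fixed at the outset, restores such a guarantee. The share depends only on $p$, tends to one as $p\to1$, and is at least $(1-1/e)/2$ for all $p\ge1$, including the maximum.

*Negative exponents.* For $p<0$ and outputs in $[1,K]$, suitably chosen indices secure the share $1/(1+\ln K)$. Theorem 3 shows that no fixed ranking improves on this order in the worst case, even with two tasks and a known initial state.

Section 2 discusses earlier work. Section 3 sets up the model and presents the first result, and Section 4 presents the other two. Section 5 concludes. Proofs are in the Appendix.

## 2 Related literature

The classical index theorem is due to Gittins and Jones (1974). Multiplicative payoffs were treated by Nash (1980), whose index was developed further by Glazebrook and Greatrix (1995) and Crosbie and Glazebrook (2000). Denardo, Park and Rothblum (2007) treat exponential utility. I use the additive and multiplicative theorems, as stated by EFF, as inputs.

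The closest work on nonseparable payoffs is Raman, Shi and Fang (2024), who apply Whittle indices to linearized rewards. Their guarantees are asymptotic and are given by worst-case pointwise ratios between true and linearized rewards. For a generalized mean with $p>1$, linearizing at zero gives the ratio $n^{1/p-1}$, whereas Theorem 2 is independent of $n$. Gupta et al. (2019), Bowers et al. (2025) and Chawla et al. (2025) obtain constant factors for costly Markovian search followed by a final selection. Asymptotic optimality with many arms is familiar from Whittle (1988) and Weber and Weiss (1990), where rewards are additive and a fixed fraction of the arms is active.

Several tools are borrowed. The price of attention and formula (6) come from Whittle (1980); see also Weber (1992). The equation defining the benchmark is a dynamic counterpart of the prophet-inequality threshold of Samuel-Cahn (1984), and of the Orlicz-norm formulas for independent variables in Latała (1997) and Gordon et al. (2002). The lower bound in Theorem 1 uses Pratt's (1964) comparison of risk attitudes.

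## 3 Attention scheduling with bounded output ratios

There are $n$ alternatives. Alternative $j$ has a state $x_j$ in an arbitrary measurable space. In each period $t=0,1,\dots$ the DM attends to one alternative or idles. The attended alternative moves according to its own Markov kernel, independently of the others, and the rest stay put. The output $y_{j,t}$ is $u_j(x_{j,t})$ if $j$ is attended and $v_j(x_{j,t})$ otherwise. The functions $u_j,v_j$ are bounded, measurable and nonnegative.

Given weights $w_j>0$ summing to one, the flow payoff is
$$M_p(y)=\Big(\sum_j w_jy_j^p\Big)^{1/p},$$
with $M_0=\prod_j y_j^{w_j}$, $M_\infty=\max_j y_j$ and $M_{-\infty}=\min_j y_j$. For $\delta\in(0,1)$, a policy $\pi$ has value
$$V(\pi)=(1-\delta)E_\pi\sum_t\delta^tM_p(y_t).$$
Let $V^*$ be the supremum over all history-dependent policies.

**Definition 1.** A *priority rule* is a fixed strict ranking of idling and all pairs $(j,x_j)$. In each period it takes the highest-ranked available option.

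An index policy with fixed tie-breaking is a priority rule. My policies transform the outputs and then apply one of the two known indices. Given transformations $g_j$, write $a_j=g_j\circ u_j$ and $b_j=g_j\circ v_j$. In the following statements, $x_s$ is the state of $j$ after $s$ periods of attention starting from $x$, and $\tau\ge1$ is a possibly infinite stopping time.

**Fact A** (EFF, substitutes). If $a_j,b_j$ are bounded and the flow payoff from attending to $i$ is $a_i+\sum_{j\ne i}b_j$, it is optimal to choose the highest index
$$I_j(x)=\sup_\tau\frac{E\big[(1-\delta)\sum_{s<\tau}\delta^sa_j(x_s)+\delta^\tau b_j(x_\tau)\big]-b_j(x)}{E(1-\delta^\tau)}.\tag{1}$$
Idling has index $0$.

**Fact B** (Nash; EFF, complements). If $a_j,b_j$ are bounded and positive and the flow payoff is $a_i\prod_{j\ne i}b_j$, it is optimal to choose the highest index
$$J_j(x)=\sup_\tau\frac{E[\delta^\tau b_j(x_\tau)]-b_j(x)}{E\sum_{s<\tau}\delta^sa_j(x_s)}.\tag{2}$$
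Idling has index $\delta-1$.

EFF express the ranking (2) through reciprocals, treating positive and nonpositive values separately. Throughout, ties go first to idling and then to the lowest label.

### 3.1 The index policy

Let $p$ be finite. Put $\psi(y)=(y^p-1)/p$, with $\psi=\ln$ when $p=0$.

**Definition 2.** For $p\ge1$, the policy $\Lambda^*$ uses (1) with $g_j=w_j\psi$. For $p<1$, it uses (2) with $g_j=\exp((1-p)w_j\psi)$.

The score of an alternative depends only on its own primitives, weight and state. The independence of irrelevant alternatives emphasized by EFF is therefore retained.

**Theorem 1.** *Fix $K>1$ and $P<\infty$. There are constants $c,C>0$, depending only on $K$ and $P$, such that the following hold for $|p|\le P$.*

*(i) In every problem with outputs in $[1,K]$, and from every initial state,*
$$V^*-V(\Lambda^*)\le C\,|p(p-1)|\max_j w_j.$$

*(ii) For every $n\ge6$ and $\delta\ge1-1/n$, there is a problem with $n$ equally weighted three-state alternatives and outputs in $[1,K]$ in which every priority rule loses at least $c\,|p(p-1)|/n$ from some initial state.*

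Since $1\le V^*\le K$, the same bounds hold for relative losses, up to the constants.

To see the idea, write $M_p$ as an increasing function of $S=\sum_jw_j\psi(y_j)$. Linearizing around the initial state does not suffice, because a patient DM may move $S$ across its whole range. The proof instead constructs a deterministic path that bounds $S_t$ under every policy, up to mean-zero noise of small variance. The index policy stays close to this path, so it is nearly optimal for all smooth increasing functions of $S$ at once.

### 3.2 An application

*Training a workforce.* There are $n$ equally weighted workers. Worker $j$ produces $\underline y_j$ until she has received $d_j$ more periods of training, and $\bar y_j>\underline y_j$ afterwards. Both levels lie in $[1,K]$. Put $\Delta_j=(\psi(\bar y_j)-\psi(\underline y_j))/n$. The suprema in (1) and (2) are attained at $\tau=d_j$. Hence $\Lambda^*$ trains workers to completion in decreasing order of
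$$\frac{\delta^{d_j}}{1-\delta^{d_j}}\,\Delta_j\quad(p\ge1),\qquad\frac{\delta^{d_j}}{1-\delta^{d_j}}\big(e^{(1-p)\Delta_j}-1\big)\quad(p<1).$$
A single sort of the workers thus loses $O(1/n)$, however long training takes.

## 4 Attention scheduling with arbitrary output ratios

Theorem 1 says little when a few alternatives can dominate the mean. In that case, some information about the whole problem has to enter the ranking.

**Proposition 1.** *Let $p\in(0,\infty]$ with $p\ne1$, and let $\epsilon>0$. There is a finite problem in which every priority rule earns less than $\epsilon V^*$ from some initial state.*

### 4.1 Positive exponents

Score each output by what it would add to the mean if the remaining alternatives jointly contributed a benchmark $\lambda>0$:
$$g_j(y)=(\lambda^p+w_jy^p)^{1/p}-\lambda,\qquad g_j(y)=(y-\lambda)^+\ \text{ if }p=\infty.\tag{3}$$
Let $G(\lambda)$ be the optimal value, from the given initial state, when the flow payoff is $\sum_jg_j(y_j)$. Formula (6) below computes it from single-alternative problems.

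Assume $V^*>0$, since otherwise every policy is optimal. Then $G(\lambda)/\lambda$ is continuous, tends to infinity as $\lambda\downarrow0$, and tends to zero as $\lambda\to\infty$.

**Definition 3.** Let $\lambda>0$ solve $G(\lambda)=\lambda$. The policy $\Gamma^*$ uses (1) with the transformations (3).

The benchmark is never revised. Put
$$\kappa_p=(2^p-1)^{1/p},\qquad\omega_p=\max\{2^{1-p},1/e\},\qquad e_p=(1+p)^{1/p},$$
with $\kappa_\infty=2$ and $\omega_\infty=1/e$.

**Theorem 2.** *Let $p\in(0,\infty]$ and let outputs be bounded and nonnegative. Then $V(\Gamma^*)\ge c(p)V^*$, where*
$$c(p)=\frac{1+\omega_p\ln\omega_p}{\kappa_p}\quad(p\ge1),\qquad c(p)=\frac{\kappa_p}{\min\{e_p,\ e_p/p-1\}}\quad(p<1).$$

In particular, $c(p)=1-O(|p-1|)$ near $p=1$, and $c(p)\ge(1-1/e)/2$ for $p\ge1$.

The difficulty is that scheduling correlates the outputs, and that attention can destroy passive output built up earlier. For $p\ge1$, the proof recovers independence by measuring time in index levels. For $p<1$, it bounds every competing policy by a supermartingale argument.

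### 4.2 Negative exponents

For $\lambda\in[1,K]$, let $\Lambda_\lambda$ use (2) with $g_j(y)=\exp(w_j\psi(y/\lambda))$. When $p=-\infty$, take $g_j(y)=1$ for $y\ge\lambda$ and $g_j(y)=1/K$ otherwise.

**Theorem 3.** *Let $p\in[-\infty,0)$.*

*(i) If outputs lie in $[1,K]$, then $\sup_\lambda V(\Lambda_\lambda)\ge V^*/(1+\ln K)$.*

*(ii) For every $K\ge4$, there is a finite problem with two equally weighted alternatives and outputs in $[1,K]$, and an initial state, from which every priority rule earns at most $5\cdot2^{1/|p|}\,V^*/\lfloor\log_4K\rfloor$.*

Together with Fact B, Theorems 2 and 3 locate a threshold. Among problems with bounded positive outputs, the best priority rule for the given initial state earns a share of the optimum bounded away from zero if and only if $p\ge0$.

## 5 Concluding remarks

The two indices of EFF, applied to transformed outputs, give guarantees for every generalized mean. The orders $|p(p-1)|/n$ in Theorem 1 and $1/\ln K$ in Theorem 3 cannot be improved. I do not describe the exact optimum for $p\notin\{0,1\}$. Nor do I claim that $c(p)$ is the best possible constant; it deteriorates rapidly as $p\downarrow0$.

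## Appendix

### Preliminaries for Theorems 1 and 2

Fix bounded nonnegative transformed outputs $a_j,b_j$. Let $\Gamma$ be the policy of Fact A and $G$ its value for the additive payoff. Write $G_0=\sum_jb_j(x_{j,0})$.

*A random horizon.* Treat idling as alternative $0$, with zero output. Draw each alternative's path in advance. Attach to each of its activations an independent coin, unseen by the DM, under which it *dies* with probability $1-\delta$. The period $T$ of the first death is independent of states and actions, and $\Pr(T=t)=(1-\delta)\delta^t$. The value of a policy is therefore its expected flow payoff at $T$.

*A price for attention.* For $m\ge0$, let
$$\phi_j(x,m)=\sup_{\tau\ge0}E\Big[(1-\delta)\sum_{s<\tau}\delta^s(a_j(x_s)-m)+\delta^\tau b_j(x_\tau)\Big].$$
By discounted optimal stopping,
$$\phi_j(x,m)=\max\big\{b_j(x),\ (1-\delta)(a_j(x)-m)+\delta E\phi_j(x_1,m)\big\},\tag{4}$$
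and it is optimal to stop once $\phi_j=b_j$. By (1), this happens at the first time $\tau_j(m)\ge0$ at which $I_j\le m$.

Let $h_j(m)=E(1-\delta^{\tau_j(m)})$, starting from $x_{j,0}$. This is the probability that $j$ dies before stopping, and it is nonincreasing in $m$. The convex function $\phi_j(x_{j,0},\cdot)$ has subgradient $-h_j$, and indices are bounded. Hence
$$\phi_j(x_{j,0},m)=b_j(x_{j,0})+\int_m^\infty h_j.$$

*Stages.* Let $\Gamma_\eta$ be $\Gamma$ with indices rounded up to multiples of $\eta>0$. Choose an integer $L\ge1$ such that all indices are at most $L\eta$. Then $\Gamma_\eta$ acts as follows. For $\gamma=(L-1)\eta,\dots,\eta,0$, and within each $\gamma$ for $i=1,\dots,n$, it attends to $i$ as long as $I_i>\gamma$. Call each pair $(\gamma,i)$ a *stage*, and append a last stage $(0,0)$ of idling forever. Number the stages $(\gamma_k,i_k)$ in order, so that $\gamma_k$ is nonincreasing.

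Run each alternative separately through its own stages, ignoring deaths of the others. If $j$ is alive after stage $k$, let $Y_j(k)$ be $b_j$ at its current state. Otherwise let it be $a_j$ at the state in which it died. These processes, together with their deaths, are independent across $j$.

Let $\zeta$ be the first stage containing a death, and put
$$r_k=\Pr(\zeta=k),\qquad s_k=\sum_{l\le k}r_l,\qquad G_\eta=G_0+\sum_k\gamma_kr_k.$$
The transformed outputs of $\Gamma_\eta$ at time $T$ are $Y(\zeta)$.

Condition on everything before stage $k$. Let $i=i_k$, and let $h$ be the conditional probability that $i$ dies in this stage. Then
$$\gamma_kh\le E[Y_i(k)-Y_i(k-1)\mid\text{past}]\le(\gamma_k+\eta)h.\tag{5}$$
Indeed, if $i\ne0$ is alive in state $x$, the conditional mean of $Y_i(k)$ is $\phi_i(x,\gamma_k)+\gamma_kh$, which gives the first inequality. The second follows from $I_i(x)\le\gamma_k+\eta$. The remaining cases are trivial.

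**Lemma 1.** *As $\eta\downarrow0$, the value of $\Gamma_\eta$ under any bounded flow payoff tends to that of $\Gamma$, and $G_\eta\to G$. Moreover,*
$$G=G_0+\int_0^\infty\Big[1-\prod_j(1-h_j(m))\Big]dm.\tag{6}$$

*Proof.* At any given state vector, $\Gamma_\eta$ and $\Gamma$ agree for all small $\eta$. Along the pre-drawn paths they therefore eventually agree on any finite horizon. Bounded convergence gives the first claim. By (5), the additive value of $\Gamma_\eta$ lies in $[G_\eta,G_\eta+\eta]$, which gives the second. Finally,
$$\sum_k\gamma_kr_k=E\gamma_\zeta=\eta\sum_{l\ge1}\Big[1-\prod_j(1-h_j(l\eta))\Big]$$
is a Riemann sum for the monotone integrand in (6). ∎

### Proof of Theorem 1

Put $R=\psi(K)$ and $\varepsilon=R\max_jw_j$. Apply the preliminaries with $g_j=w_j\psi$, which takes values in $[0,w_jR]$. Let $S_t=\sum_jw_j\psi(y_{j,t})$.

**Lemma 2.** *There is a deterministic sequence $B_t$ for which $d(\pi)=EB_T-E_\pi S_T$ satisfies $d(\Gamma)\le2\varepsilon$, and for which the following holds. Let $f$ be $C^2$ on $[0,R]$, with $0\le\ell\le f'\le L_1$ and $|f''|\le L_2$, and extend it to $\mathbb R$ by its tangents. Then, for every policy $\pi$,*
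$$\ell\,d(\pi)-\tfrac52L_2\varepsilon R\ \le\ Ef(B_T)-E_\pi f(S_T)\ \le\ L_1d(\pi)+\tfrac52L_2\varepsilon R.\tag{7}$$

*Proof.* Let $\nu=(1-\delta)/\delta$, so that $E(\nu T)=1$. Put $H=\sum_jh_j$ and $m_t=\inf\{m\ge0:H(m)\le\nu t\}$. Define
$$A_t=\sum_j\phi_j(x_{j,0},m_t)+m_t\nu t=G_0+\int_0^\infty\min\{\nu t,H(m)\}\,dm,$$
and $B_t=A_t+\varepsilon(1+\nu t)$. Since $0\le\phi_j\le w_jR$, we have $m_t\nu t\le A_t\le\sum_j\phi_j(x_{j,0},0)\le R$.

Fix $t$ and $\pi$, and follow $\sum_j\phi_j(x_{j,s},m_t)$ for $s=0,\dots,t$. By (4), each increment has conditional mean at most $D=(m_t+\varepsilon)\nu$. Let $\xi_t$ be the sum of the $t$ centered increments. Since $b_j\le\phi_j$ and $a_j\le\varepsilon$,
$$S_t\le B_t+\xi_t,\qquad E\xi_t=0.$$

To bound the variance, put $\bar\phi_j=w_jR-\phi_j\in[0,\varepsilon]$. When $j$ is attended, its new value $\bar\phi_j'$ has conditional mean at least $\bar\phi_j-D$. The square of that mean is therefore at least $\bar\phi_j^2-2\varepsilon D$. So the conditional variance is at most $E(\bar\phi_j')^2-\bar\phi_j^2+2\varepsilon D$. Summing and telescoping,
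$$E\xi_t^2\le\sum_j(w_jR)^2+2\varepsilon Dt\le3\varepsilon R+2\varepsilon^2\nu t.$$
Hence $E\xi_T^2\le5\varepsilon R$, and Taylor's formula gives
$$|Ef(B_T+\xi_T)-Ef(B_T)|\le\tfrac52L_2\varepsilon R.$$
The variable $B_T+\xi_T-S_T$ is nonnegative and has mean $d(\pi)$. The bounds on $f'$ now give (7).

It remains to bound $d(\Gamma)$. The function $z\mapsto E(\nu T-z)^+$ equals $(1+\nu)^{-k}\ge e^{-k\nu}$ at $z=k\nu$, $k=0,1,\dots$, and is linear in between. It therefore dominates the convex function $e^{-z}$. Consequently,
$$E\min\{\nu T,H\}\le1-e^{-H}\le1-\prod_j(1-h_j).$$
By (6), $EA_T\le G$. Thus $EB_T\le G+2\varepsilon$. ∎

Below, $c$ and $C$ denote positive constants depending only on $K$ and $P$. We have $M_p=\Phi(S)$, where $\Phi=\psi^{-1}$ and
$$\alpha(S):=\frac{\Phi''(S)}{\Phi'(S)}=\frac{1-p}{1+pS}.$$
For $S\in[0,R]$, the quantities $R$, $1+pS$ and $\Phi'(S)$ all lie in $[c,C]$.

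*Part (i).* Let $\sigma=(1-p)^+$ and $\Phi_0(S)=\int_0^Se^{\sigma s}ds$. By Facts A and B, $\Lambda^*$ maximizes $E\Phi_0(S_T)$. In particular, it does at least as well as $\Gamma$ for this objective. Take $f=\Phi_0$ and $\ell=1$ in (7). The left inequality for $\Lambda^*$ and the right inequality for $\Gamma$ give
$$d(\Lambda^*)\le C\varepsilon.$$

Let $\rho=\Phi'/\Phi_0'$. Its logarithmic derivative is $\alpha-\sigma$. This equals $p(p-1)S/(1+pS)$ for $p<1$, and $(1-p)/(1+pS)$ for $p\ge1$. In both cases $|\rho'|\le C|p(p-1)|$.

Put $\Phi_1=\Phi-(\min\rho)\Phi_0$, the minimum being over $[0,R]$. Then $\Phi_1'=(\rho-\min\rho)\Phi_0'\ge0$, and both $\Phi_1'$ and $|\Phi_1''|$ are at most $C|p(p-1)|$. Optimality of $\Lambda^*$ for $\Phi_0$, followed by (7) with $f=\Phi_1$ and $\ell=0$, gives for every $\pi$
$$V(\pi)-V(\Lambda^*)\le E_\pi\Phi_1(S_T)-E_{\Lambda^*}\Phi_1(S_T)\le C|p(p-1)|\big(d(\Lambda^*)+\varepsilon\big).$$
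This proves (i).

*Part (ii).* Assume $p\notin\{0,1\}$. Put $\beta=R/(2n)$ and $\alpha_0=\alpha(R/2)$. Each alternative has $u=v$ and three states, low, middle and high, in which $\psi(y)/n$ equals $0$, $\beta$ and $2\beta$. Low and high are absorbing. Attention in the middle state, called a *trial*, leads to high with probability $\theta$ and to low otherwise, where
$$\theta\int_0^\beta e^{\alpha_0z}dz=(1-\theta)\int_0^\beta e^{-\alpha_0z}dz.\tag{8}$$
Both $\theta$ and $1-\theta$ are at least $c$.

Fix a priority rule and let $k=\lfloor n/3\rfloor-1\ge n/8$. Start the first $k$ alternatives in the middle state. Among the low and high states of the other alternatives, find the highest-ranked one, and start its alternative there. Start the remaining $n-k-1$ alternatives either all low or all high.

In the first case $S\le R/3$ forever, and in the second $S\ge2R/3$ forever. The rule never selects the remaining alternatives, so it acts identically in the two cases. It makes a random number $N\le k$ of consecutive trials, after which the state never changes.

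A trial at $S$ changes the expected flow payoff by
$$\theta\int_0^\beta\Phi'(S+z)\,dz-(1-\theta)\int_0^\beta\Phi'(S-z)\,dz.\tag{9}$$
Since $\alpha'=p(p-1)/(1+pS)^2$, there is $\Delta\ge c|p(p-1)|$ such that $\alpha\ge\alpha_0+\Delta$ on one of the intervals $[0,R/3]$, $[2R/3,R]$, and $\alpha\le\alpha_0-\Delta$ on the other.

On the former interval,
$$\Phi'(S+z)\ge\Phi'(S)e^{(\alpha_0+\Delta)z},\qquad\Phi'(S-z)\le\Phi'(S)e^{-\alpha_0z}.$$
By (8), expression (9) is then at least $\theta\Phi'(S)\Delta\int_0^\beta ze^{\alpha_0z}dz\ge c\Delta/n^2$. Symmetrically, on the latter interval it is at most $-c\Delta/n^2$.

Every policy has value $\Phi(S_0)+\sum_t\delta^{t+1}E[\Phi(S_{t+1})-\Phi(S_t)]$, and $\delta^k\ge2/3$. Where trials are harmful, making none improves on the rule by at least $c\Delta\,EN/n^2$. Where they are beneficial, following the rule's trials with the remaining $k-N$ improves on it by at least $c\Delta(k-EN)/n^2$. The two losses sum to at least $c|p(p-1)|/n$, so one of them is at least half of this. ∎

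### Proof of Proposition 1

Take equal weights, so that the payoff is proportional to $\|y\|=(\sum_jy_j^p)^{1/p}$, or to $\max_jy_j$ if $p=\infty$. Put $\mu=n^{(1/p-1)/2}$. Each alternative has $u=v$ and a *fresh* state with output $1$. Attention moves it to an absorbing state with output $B$ with probability $\mu/B$, and otherwise to an absorbing *failed* state with output $0$.

Choose $n$ large, then $B$ large, then $\delta$ near one. The values below are limits in $\delta$ and $B$. If $k$ alternatives are fresh and the others have failed, idling earns $k^{1/p}$ and trying all the fresh ones earns $k\mu$. Given a priority rule, call $j$ *willing* if its fresh state outranks idling and the failed states of all other alternatives.

Let $p>1$, so that $\mu\to0$ as $n\to\infty$. If some $j$ is willing, start with $j$ fresh and the rest failed. The rule earns $\mu$ while $1$ is available. If none is willing, the highest-ranked option among idling and the failed states outranks every fresh state. Start with one failed alternative, chosen so that this option is available, and the rest fresh. The rule earns $(n-1)^{1/p}$ while $(n-1)\mu$ is available. Both ratios tend to zero.

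Let $p<1$, so that $\mu\to\infty$. If some $j$ is unwilling, start with $j$ fresh and the rest failed. The rule earns $1$ while $\mu$ is available. If all are willing, start with all fresh. When no pre-drawn outcome is a success, the rule tries every alternative and ends with zero. Exactly one success has probability at most $n\mu/B$ and pays at most $(B^p+n)^{1/p}$. Multiple successes contribute $O(1/B)$. The rule thus earns at most $n\mu$, while $n^{1/p}=n\mu^2$ is available. ∎

### Proof of Theorem 2

Replace $y_j$ by $w_j^{1/p}y_j/\lambda$. The payoff becomes $\|y\|$, every transformation becomes $g(y)=(1+y^p)^{1/p}-1$, and we have $G=1$ and $\Gamma=\Gamma^*$. For $z\in\mathbb R_+^n$, define
$$W(z)=\Big(1+\sum_j\big[(1+z_j)^p-1\big]\Big)^{1/p}-1,\qquad q(z)=(1+W(z))^{1-p}.$$
For $p=\infty$, read $g(y)=(y-1)^+$, $W=\max_jz_j$ and $q=\mathbf 1\{z=0\}$. Write $z_{-j}$ for $z$ with coordinate $j$ set to zero, and $z_{-0}=z$. We use three properties.

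**(a)** If $p\ge1$, then $W$ is convex in each $z_j$, with right slope in $[q(z_{-j}),1]$, and $q\le1$ is nonincreasing. In particular, $W\le\sum_jz_j$.

**(b)** If $p<1$, then $W$ is concave in each $z_j$, with slope in $[1,q(z_{-j})]$, and $q\ge1$ is nondecreasing. In particular, $W\ge\sum_jz_j$.

**(c)** If $z_j=g(y_j)$ for all $j$, then $W(z)=g(\|y\|)$. Moreover, $\|y\|\ge1+W(z)-q(z)$ for $p\ge1$, and the reverse inequality holds for $p<1$.

For (a) and (b), the slope is $(1+Q/(1+z_j)^p)^{(1-p)/p}$, where $Q=(1+W(z_{-j}))^p-1$. For (c), note that $1+W-q=\|y\|^p(1+W)^{1-p}$ and $1+W\ge\|y\|$. The case $p=\infty$ is immediate.

#### The case $p\ge1$

Here $g$ is convex, so every policy satisfies
$$g(V(\pi))\le E_\pi W\le G=1,\tag{10}$$
where $W$ is evaluated at the transformed outputs at $T$. Hence $V^*\le\kappa_p$. It remains to show that $V(\Gamma)\ge1+\omega_p\ln\omega_p$.

Consider $\Gamma_\eta$, with $\eta$ small enough that $G_\eta>0$, and discard the stages with $s_{k-1}=1$. Put
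$$\bar W=EW(Y(\zeta)),\qquad\chi_k=E\big[q(Y_{-i_k}(k-1))\ \big|\ \text{all }j\ne i_k\text{ are alive after stage }k-1\big].$$
Only $i_k$ moves in stage $k$. Independence and the monotonicity of $q$ therefore give
$$E[q(Y(k));\zeta=k]\le r_k\chi_k,\qquad E[q(Y(k-1));\zeta\ge k]\le(1-s_{k-1})\chi_k.\tag{11}$$

*Step 1: the gain within a stage.* On $\{\zeta\ge k\}$, Jensen's inequality, (a) and (5) show that the conditional expected increase of $W$ in stage $k$ is at least $q(Y_{-i_k}(k-1))\gamma_kh$. The probability $h$ depends only on the history of $i_k$. By independence,
$$EW(Y(\zeta\wedge k))-EW(Y(\zeta\wedge(k-1)))\ge\gamma_kr_k\chi_k.$$

*Step 2: the gain before a stage.* Write $i=i_k$ and $Y=Y(k-1)$, and let $\mathbf 1_l$ indicate that $l$ is alive after stage $k-1$. Then
$$W(Y(\zeta\wedge(k-1)))\ge\sum_jY_j\,q(Y_{-i,-j})\prod_{l\ne j}\mathbf 1_l.$$
If all alternatives are alive, this follows from (a) by inserting the coordinates one at a time, with $i$ last. If only $j$ is dead, the left side is at least $Y_j$ and the right side is at most $Y_j$. If two or more are dead, the right side vanishes.

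By independence and $q(Y_{-i,-j})\ge q(Y_{-i})$, term $j$ has expectation at least $(1-s_{k-1})\chi_kEY_j$. The unconditional probability that $i_l$ dies in stage $l$ is at least $r_l$. So (5) gives $\sum_jEY_j\ge G_0+\sum_{l<k}\gamma_lr_l$. Adding Step 1 for the stages from $k$ onward, we obtain
$$\bar W\ge(1-s_{k-1})\chi_k\Big(G_0+\sum_{l<k}\gamma_lr_l\Big)+\sum_{l\ge k}\gamma_lr_l\chi_l.\tag{12}$$

*Step 3: combining the stages.* Put $\omega=\min\{1,\bar W/G_\eta\}$. I claim that
$$\sum_kr_k\chi_k\le\omega-\omega\ln\omega.\tag{13}$$
This is trivial if $\omega=1$, so suppose $\omega<1$.

Let $\chi(s)=\chi_k$ and $\gamma(s)=\gamma_k$ for $s\in[s_{k-1},s_k)$, and put $U(s)=G_0+\int_0^s\gamma$. On this interval, the right side of (12) is at least $(1-s)\chi(s)U(s)+\int_s^1\gamma\chi$. Since $\bar W=\omega U(1)$, it follows that
$$\int_s^1\gamma(\chi-\omega)\le U(s)\big[\omega-(1-s)\chi(s)\big].\tag{14}$$

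Define $\bar\chi(s)=\min\{1,\omega/(1-s)\}\ge\omega$ and $F(s)=\int_s^1\gamma(\chi-\bar\chi)$. By (14) and $\chi\le1$, we have $F(s)\le0$ wherever $\chi(s)>\bar\chi(s)$. This forces $F\le0$ everywhere. For if $F(s)>0$, then $\chi\le\bar\chi$ from $s$ up to the next zero of $F$, and integrating gives $F(s)\le0$.

On the initial interval where $\gamma>0$, the step function $1/\gamma$ is positive and nondecreasing. The integral of $\chi-\bar\chi$ over that interval is therefore a nonnegative combination of values of $F$, and is nonpositive. Where $\gamma=0$, we have $U=G_\eta>0$, and (14) gives $\chi\le\bar\chi$ directly. Thus $\int_0^1\chi\le\int_0^1\bar\chi=\omega-\omega\ln\omega$, which is (13).

By (c), (11) and (13),
$$V(\Gamma_\eta)\ge1+\bar W-\omega+\omega\ln\omega.\tag{15}$$

*Step 4: a lower bound on $\bar W$.* Let $p$ be finite and $\beta=2^{1-p}$. By (10) and Jensen's inequality, $E_\pi q\ge\beta$ for every policy. Apply this to the policy that idles after stage $k-1$. With $Q_k=\sum_{l\le k}r_l(\chi_l-\beta)$, (11) gives
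$$Q_{k-1}+(1-s_{k-1})(\chi_k-\beta)\ge0.$$
In particular, $\chi_1\ge\beta$. Also, $Q_k$ is a convex combination of this expression and $Q_{k-1}$, so $Q_k\ge0$ by induction. Since $\gamma_k$ is nonnegative and nonincreasing, summation by parts gives $\sum_k\gamma_kr_k(\chi_k-\beta)\ge0$. Then (12) with $k=1$ yields $\bar W\ge\beta G_\eta$. For $p=\infty$, this holds trivially with $\beta=0$.

Now let $\eta\downarrow0$. By Lemma 1 and (10), both $\bar W$ and $\omega$ tend to $\omega_0=E_\Gamma W\in[\beta,1]$. By (15), $V(\Gamma)\ge1+\omega_0\ln\omega_0$. The minimum of this expression over $[\beta,1]$ is attained at $\omega_p$.

#### The case $p<1$

Now $g$ is concave. By (b) and (c), $1=G\le E_\Gamma W\le g(V(\Gamma))$, so $V(\Gamma)\ge\kappa_p$. It remains to show that $V^*\le\min\{e_p,e_p/p-1\}$.

*Step 1: $\sum_j\phi_j(x_{j,0},1)\le1$.* Fix $m>1$. Attend to $j=1,\dots,n$ in turn, each until $\tau_j(m)$, and then idle. Write $\Pi=\prod_j(1-h_j(m))$. The additive value of this policy is at least
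$$\sum_j\big[\phi_j(x_{j,0},m)+mh_j(m)\big]\prod_{l<j}(1-h_l(m))\ \ge\ \Pi\sum_j\phi_j(x_{j,0},m)+m(1-\Pi).$$
It is also at most $G=1$. Hence $\Pi>0$ and $\sum_j\phi_j(x_{j,0},m)\le1$. Let $m\downarrow1$.

*Step 2: an arbitrary policy.* Set $Z_j(t)=\phi_j(x_{j,t},1)$ for $t\le T$. Obtain $Z=Z(T+1)$ from $Z(T)$ by replacing the coordinate of the alternative $i$ attended at $T$, if any, with $a_i(x_{i,T})$. Then $Z_j\ge g(y_{j,T})$ for all $j$.

Given the past and $T\ge t$, only the attended coordinate $i$ moves in period $t$. By (4), its expected increment is at most $1-\delta$. By (b), the expected increment of $W$ is then at most $(1-\delta)q(Z_{-i}(t))$. Likewise, that of the nondecreasing function $D(z)=W(z)-\sum_jz_j$ is at most $(1-\delta)[q(Z_{-i}(t))-1]$.

The factor $1-\delta$ is the conditional probability that $T=t$, and on that event $Z_{-i}(t)\le Z$. Summing over $t$ therefore gives
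$$EW(Z)\le W(Z(0))+Eq(Z),\qquad ED(Z)\le D(Z(0))+Eq(Z)-1.$$

Let $s=\sum_jZ_j(0)\le1$. Since $(1+z)^p-1\le pz$, we have $W(Z(0))\le(1+ps)^{1/p}-1$. Both this bound and its excess over $s$ increase with $s$. Hence
$$EW(Z)\le e_p-1+Eq(Z),\qquad ED(Z)\le e_p-3+Eq(Z).\tag{16}$$

Applying (c) to the vector $g^{-1}(Z)\ge y_T$ gives $\|y_T\|\le1+W(Z)-q(Z)$. By (16), $V(\pi)\le e_p$.

For the other bound, use $q\le1+(1-p)W$ in (16). This gives $EW(Z)\le e_p/p$, and then $ED(Z)\le e_p/p-2$. By (c) and $q\ge1$,
$$\|y_T\|\le\sum_jg(y_{j,T})+D(Z).$$
Thus $V(\pi)\le G+e_p/p-2=e_p/p-1$. ∎

### Proof of Theorem 3

*Part (i).* Let $F_\lambda(y)=\lambda\prod_jg_j(y_j)$. For finite $p<0$, this equals $\lambda\exp\psi(M_p(y)/\lambda)$. We have $\psi\le\ln$ everywhere and $\psi\ge0$ on $[1,\infty)$. Hence $F_\lambda\le M_p$ always, and $F_\lambda\ge\lambda$ whenever $M_p\ge\lambda$. Both properties are immediate for $p=-\infty$. The second gives
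$$M_p\le F_1+\int_1^KF_\lambda\,\frac{d\lambda}{\lambda}.$$
By Fact B and the first property, $E_\pi F_\lambda(y_T)\le V(\Lambda_\lambda)$ for every $\pi$. Taking expectations proves (i).

*Part (ii).* Let $N=\lfloor\log_4K\rfloor$, and let all active outputs equal $1$.

Alternative 1 starts with passive output $1$. One period of attention moves it to an absorbing state. There its passive output is $4^k$ with probability $2^{-k}$ for $k=1,\dots,N$, and $1$ with the remaining probability.

Alternative 2 starts on rung $0$ of a ladder with rungs $l=0,\dots,N$ and passive outputs $4^l$. Attention moves it up one rung with probability $1/2$, and otherwise to an absorbing state with output $1$. From rung $N$ it moves to that absorbing state with certainty.

With equal weights, $\min y\le M_p(y)\le2^{1/|p|}\min y$. Consider the policy that learns $k$, tries to climb to rung $k$, and then idles. As $\delta\to1$, its limiting value is at least $\sum_k2^{-k}2^{-k}4^k=N$.

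Under a priority rule, the state and action are constant after at most $N+2$ periods. The final minimum output exceeds $1$ only if the DM idles while alternative 2 is on a rung ranked below idling. The rule never moves that alternative off such a rung. The final rung must therefore be the lowest one ranked below idling, say $l$, which does not depend on $k$.

The pre-drawn paths give outcome $k$ and $l$ successful climbs with probability $2^{-k-l}$. The expected final minimum is thus at most
$$1+\sum_k2^{-k-l}4^{\min\{k,l\}}=1+\sum_k2^{-|k-l|}\le4.$$
So the limiting value of every priority rule is at most $4\cdot2^{1/|p|}$. There are finitely many such rules, and any $\delta$ close enough to one proves (ii). ∎
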